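\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Rm}{\ensuremath{R_{\rm m}}}
\newcommand{\Ra}{\ensuremath{R_{\rm a}}}
\newcommand{\Rz}{\ensuremath{R_{\emptyset}}}
\newcommand{\Ka}{K_{\rm a}}
\newcommand{\Kz}{K_{\emptyset}}
\newcommand{\Ma}{\mathcal{M}_{\rm a}}
\newcommand{\Mz}{\mathcal{M}_{\emptyset}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Single-Worker Theorems\\
for Internet-based Computing under Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fern\'andez Anta, Georgiou and Mosteiro studied twelve one-round games in which a
master buys a computation from rational workers. Verification is costly, and the
workers may collude in groups that the master does not know. Their main result is
that, in a volunteer scenario and in a contractor scenario, one worker suffices to
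obtain the correct answer with probability $1$, at a utility arbitrarily close to
the best that these games allow under that guarantee.

We prove this result without classifying equilibria. Two short arguments, one with
no collusion and one with a single colluding group, reduce the guarantee to one
linear inequality, from which the best mechanisms are read off. The same inequality
gives corrected forms of their theorems on tunable fines and rewards. An example
shows that one worker need not be optimal if collusion is known to be absent.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A master that sends a task over the Internet cannot tell whether a worker computed
its answer or invented it. The master can pay to verify answers, or it can hire
several workers and take a vote. Fern\'andez Anta, Georgiou and Mosteiro~\cite{FGM}
compared these remedies when workers are rational and may collude. Their main result
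(Theorems~2 and~3 of~\cite{FGM}) says that, in the two scenarios they consider, a
master that needs the correct answer with certainty should hire one worker and commit
to a suitable probability of verification.

Their proof first works out the equilibria of the games and then selects among them.
Most of these equilibria are discarded because they may fail to give the correct
answer. If correctness is imposed from the start, they never have to be computed.

\paragraph{Background and Prior/Related Work.}
The model and the mechanisms below are those of~\cite{FGM}, whose preliminary version
is~\cite{NCA}. A later article with Pareja~\cite{PLOS} treats the game among workers
and adds simulations. Our numbering and our comparison of proofs refer to the text
of~\cite{FGM} only. Yurkewych, Levine and Rosenberg~\cite{YLR} had earlier found
single-worker allocation cost-effective in a related model.

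The ideas that we use have precedents. Belenkiy et al.~\cite{BCE} deter cheating by
random checks and fines. Our Lemma~\ref{lem:commit}(a) is the sign computation
of~\cite[Section~3.3]{FGM}, condensed to one formula and read as strict dominance.
Gao, Wright and Leyton-Brown~\cite[Lemma~2]{GWL} bound the probability of spot checks
in peer prediction by asking when the no-effort equilibrium disappears, and
Lemma~\ref{lem:commit}(b) uses the same test. The need for an inspector to commit,
which underlies Lemma~\ref{lem:player}, is classical in inspection games~\cite{ASZ}.
What is added here is that these tests, applied to two extreme collusion patterns,
settle all twelve games. No cited result is used in the proofs.

\paragraph{Framework.}
The master sends a task to an odd number $n$ of workers, which are partitioned into
groups unknown to it. Each group acts as one player. It is either \emph{honest}, in
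which case it computes the task once and all its members return the correct answer,
or it \emph{cheats}. All cheaters return the same wrong answer.

With probability $p$ the master verifies. It then rewards each honest worker, fines
each cheater, and accepts the correct answer if some worker returned it. If all
workers cheated, it accepts nothing. When it does not verify, it accepts the majority
answer, fines nobody, and rewards the majority (model \Rm), all workers (model \Ra),
or no worker (model \Rz).

\paragraph{Contributions.}
\begin{enumerate}
\item For a positive verification cost, we characterize by one inequality the
mechanisms of this framework that give the correct answer in every equilibrium and
for every partition into groups (Theorem~\ref{thm:char}).

\item We deduce Theorems~2 and~3 of~\cite{FGM}, with the same hypotheses and
thresholds, with uniqueness of the equilibrium, and with optimality over all twelve
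games (Theorems~\ref{thm:seti} and~\ref{thm:n}). Lemmas~\ref{lem:commit}
and~\ref{lem:player} replace the two eight-row equilibrium tables of~\cite{FGM}, its
sums over the choices of randomizing groups, and its lemma on mixed equilibria.

\item The same formulas solve the contractor scenario when the fine or the reward is
tunable. The optimality claims in Theorems~4 and~5 of~\cite{FGM} need corrections,
which we state and prove (Theorems~\ref{thm:f} and~\ref{thm:S}).

\item We show by example that the optimality of one worker in the contractor scenario
depends on the assumption that the master does not know the groups.
\end{enumerate}

\paragraph{Paper Structure.}
Section~\ref{sec:defs} fixes the model. Section~\ref{sec:eq} proves the
characterization, and Section~\ref{sec:mech} applies it. The proof of the main result
ends with Theorem~\ref{thm:n}. Section~\ref{sec:conc} concludes.

\section{Definitions}\label{sec:defs}

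\paragraph{Game Definition.}
Each of the following four games is combined with each of the three reward models.
\begin{itemize}
\item In game $0{:}n$ the master announces $p$ and is bound by it. Only the groups
are players.
\item In game $1{:}n$ the master is also a player. It moves simultaneously with the
groups, and $p$ is its mixed strategy.
\item Game $1{:}1$ is game $1{:}n$ with $n=1$.
\item In game $1{:}1^n$ the master runs game $1{:}1$ with $n$ separate workers, who
randomize independently, and it tosses one coin to decide whether to verify. The
equilibria are the profiles in which each worker's strategy, paired with $p$, is an
equilibrium of game $1{:}1$. All groups are singletons.
\end{itemize}
A \emph{mechanism} is a choice of game, reward model and $n$, together with $p$ in
game $0{:}n$.

\paragraph{Equilibrium Definition.}
Equilibrium means Nash equilibrium in mixed strategies. A mechanism is
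\emph{reliable} if, for every partition into groups that its game allows, an
equilibrium exists and in every equilibrium the master accepts the correct answer
with probability~$1$.

In~\cite{FGM} the equilibrium must also be unique, whatever the group sizes. Omitting
this demand makes our impossibility statements stronger, and the mechanisms that we
recommend meet it anyway.

\paragraph{Payoffs Definition.}
Utilities are expected sums of the applicable items below, with costs, fines and
losses counted negatively. All parameters are nonnegative. Fines are not credited to
the master.
\begin{center}
\begin{tabular}{|c|c|l|}
\hline
Here & In \cite{FGM} & Meaning\\ \hline
$b$ & $\mathit{WB}_A$ & value of a reward to one worker\\
$f$ & $\mathit{WP}_C$ & fine on one worker\\
$c$ & $\mathit{WC}_T$ & cost of computing, paid once by an honest group\\
$a$ & $\mathit{MC}_A$ & cost to the master of one reward\\
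$v$ & $\mathit{MC}_V$ & cost to the master of verifying\\
$B$ & $\mathit{MB}_R$ & master's gain if it accepts the correct answer\\
$L$ & $\mathit{MP}_W$ & master's loss if it accepts a wrong answer\\ \hline
\end{tabular}
\end{center}

\section{Equilibria Analysis}\label{sec:eq}

\subsection{Game $0{:}n$: The Master Commits}

Let $\mu=1$ if the reward model is \Rm\ and $n\ge3$, and let $\mu=0$ otherwise. Put
\[
g=p(b+f)-\mu(1-p)b .
\]

\begin{lemma}\label{lem:commit}
In game $0{:}n$:
\begin{itemize}
\item[(a)] if $kg>c$, honesty is strictly dominant for a group of size $k$;
\item[(b)] if $g\le c$ and all groups are singletons, it is an equilibrium for
everyone to cheat.
\end{itemize}
\end{lemma}

\begin{proof}
Take a group of size $k$ and fix the actions of the others. Let $r_H,r_C\in\{0,1\}$
indicate whether, in the absence of verification, the group is rewarded when honest
and when cheating. Its utility when honest minus its utility when cheating is
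\begin{equation}\label{eq:adv}
k\bigl[\,p(b+f)+(1-p)\,b\,(r_H-r_C)\,\bigr]-c .
\end{equation}
If $\mu=0$, then $r_H=r_C$. If $\mu=1$, then $r_H-r_C\ge-1$, with equality for a
singleton when all others cheat. So \eqref{eq:adv} is always at least $kg-c$, which
gives (a). It equals $g-c$ for a singleton when all others cheat, which gives~(b).
\end{proof}

Solving $kg>c$ for $p$ gives the thresholds $c/(k(b+f))$ and $(kb+c)/(k(2b+f))$
of~\cite[Section~3.3]{FGM}.

\subsection{Games $1{:}1$, $1{:}1^n$ and $1{:}n$: The Master Plays}

\begin{lemma}\label{lem:player}
If $v>0$, no mechanism in which the master is a player is reliable.
\end{lemma}

\begin{proof}
Suppose that game $1{:}n$ is reliable for some $n\ge1$ and some reward model. Put all
workers in one group and take an equilibrium. The group is honest with probability
$1$, since it is the only source of the correct answer. Against an honest group,
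verifying costs $v$, saves no reward and does not change the accepted answer. So the
master strictly prefers not to verify, and $p=0$.

The group is always the majority, so at $p=0$ its reward does not depend on its
action, and cheating gains exactly $c$. Hence $c=0$ and the group is indifferent. Let
it cheat with a probability $x>0$ small enough to preserve the master's strict
preference. This is again an equilibrium, which contradicts reliability.

In particular, if game $1{:}1$ has an equilibrium, it has one with a cheating
probability $x>0$. In game $1{:}1^n$, the $n$ copies of that equilibrium leave the
master without the correct answer with probability $x^n>0$.
\end{proof}

\begin{theorem}\label{thm:char}
Let $v>0$. A mechanism is reliable if and only if it uses game $0{:}n$ and $g>c$. In
that case, for every partition, the unique equilibrium is that all groups are honest.
The utilities of the master and of a group of size $k$ are
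\[
U_M=B-pv-nqa,\qquad U_k=kqb-c,
\]
where $q=p$ in model \Rz\ and $q=1$ in models \Ra\ and \Rm.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:player} together with Lemma~\ref{lem:commit}(b).
Conversely, $g>c\ge0$ implies $kg>c$ for all $k\ge1$, so Lemma~\ref{lem:commit}(a)
applies to every group. When all are honest, each worker is rewarded with
probability~$q$.
\end{proof}

\section{Algorithmic Mechanisms}\label{sec:mech}

The condition $g>c$ is strict, so the best utility is approached rather than
attained. As in~\cite{FGM}, optimality is understood up to a loss that can be made
arbitrarily small.

\subsection{SETI-like Scenario}

In this scenario $b>c=0$, $B>a$ and $L>v>0$. With one worker $\mu=0$, so
$g=p(b+f)>0=c$ for every $p>0$. No outcome of any game gives the master more than
$B$. Theorem~\ref{thm:char} therefore yields the following.

\begin{theorem}[Theorem 2 of \cite{FGM}]\label{thm:seti}
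In the SETI-like scenario, game $0{:}1$ with any $0<p\le1$ and any reward model has a
unique equilibrium, in which the master obtains the correct answer with
probability~$1$. In model \Rz\ the master's utility is $B-p(v+a)$, which is optimal
over all mechanisms as $p\to0$.
\end{theorem}

\subsection{Contractor Scenario}

In this scenario $a=b=S$, $0<c<S<B$ and $L>v>0$, and groups take part only if their
utility is positive. Call a mechanism \emph{admissible} if it is reliable and gives
every possible group a positive utility. Call $B-U_M$ its \emph{cost}. By
Theorem~\ref{thm:char}, admissibility means game $0{:}n$ with $g>c$ and $qS>c$. Thus:
\begin{itemize}
\item model \Rz\ is admissible if and only if $p>c/S$, and it costs $p(v+nS)$;
\item model \Ra\ is admissible if and only if $p>c/(S+f)$, and it costs $pv+nS$;
\item model \Rm\ is admissible only if \Ra\ is, and it then costs the same.
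\end{itemize}
So every admissible mechanism with $n$ workers costs more than $\min\{\Kz,\Ka\}$,
where
\begin{equation}\label{eq:K}
\Kz=\frac{cv}{S}+nc,\qquad \Ka=\frac{cv}{S+f}+nS .
\end{equation}
For $0<\eps\le1-c/S$, let $\Mz$ be game $0{:}n$ with model \Rz\ and $p=\eps+c/S$, and
let $\Ma$ be game $0{:}n$ with model \Ra\ and $p=\eps+c/(S+f)$. Both are admissible
and have a unique equilibrium. Their costs tend to $\Kz$ and $\Ka$ as $\eps\to0$.
Finally,
\begin{equation}\label{eq:T}
\Ka-\Kz=n(S-c)-\frac{cvf}{S(S+f)}
\quad\text{has the sign of}\quad
nS\Bigl(\frac Sc-1\Bigr)\Bigl(\frac Sf+1\Bigr)-v,
\end{equation}
where $S/f=\infty$ if $f=0$.

\subsubsection{Tunable $n$}

Both costs in \eqref{eq:K} increase with $n$. So $n=1$ is best, and \eqref{eq:T}
selects the reward model. This completes the proof of the main result.

\begin{theorem}[Theorem 3 of \cite{FGM}]\label{thm:n}
In the contractor scenario, take one worker in game $0{:}1$ and use
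\begin{itemize}
\item[(i)] model \Rz\ with $p=\eps+c/S$, if $v<S(S/c-1)(S/f+1)$;
\item[(ii)] model \Ra\ with $p=\eps+c/(S+f)$, otherwise.
\end{itemize}
For $0<\eps\le1-c/S$ this mechanism is admissible and has a unique equilibrium, in
which the master obtains the correct answer with probability~$1$. As $\eps\to0$, the
master's utility tends to its supremum over all admissible mechanisms with any number
of workers.
\end{theorem}

\subsubsection{Tunable Fine}

Fix $n$. The cost $\Kz$ does not depend on $f$, while $\Ka$ decreases to $nS$ as
$f\to\infty$. Also, $\Kz\le nS$ exactly when $v\le nS(S/c-1)$. This proves the
following.

\begin{theorem}[Theorem 4 of \cite{FGM}, corrected]\label{thm:f}
In the contractor scenario with $n$ fixed and $f$ tunable, the supremum of the
master's utility over admissible mechanisms is approached
\begin{itemize}
\item[(i)] by $\Mz$ as $\eps\to0$, with any $f$, if $v\le nS(S/c-1)$;
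\item[(ii)] by $\Ma$ as $\eps\to0$ and $f\to\infty$, otherwise.
\end{itemize}
\end{theorem}

In case (ii), \cite{FGM} prescribes $\Ma$ with a fine satisfying
$v<nS(S/c-1)(S/f+1)$. That mechanism is admissible, but by \eqref{eq:T} the
inequality must be reversed for it to beat $\Mz$. For example, $n=c=1$, $S=f=2$ and
$v=3$ satisfy the printed conditions, yet $\Ka=11/4>5/2=\Kz$.

\subsubsection{Tunable Reward}

Fix $n$ and $f$, let $S$ range over $(c,B)$, and regard \eqref{eq:K} as functions of
$S$. The function $\Kz$ is decreasing. The function $\Ka$ is convex, and the
inequality of arithmetic and geometric means gives
\[
\Ka(S)=\frac{cv}{S+f}+n(S+f)-nf\ \ge\ D+nc,
\qquad\text{where } D=2\sqrt{ncv}-n(f+c),
\]
with equality at $S=\sqrt{cv/n}-f$. Let $S^*$ be the point of $[c,B]$ nearest to this
value; it minimizes $\Ka$ on $[c,B]$. If $D>0$ and $S>cv/D$, then $\Kz(S)<D+nc$. We
obtain the following.

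\begin{theorem}[Theorem 5 of \cite{FGM}, corrected]\label{thm:S}
In the contractor scenario with $n$ and $f$ fixed and $S\in(c,B)$ tunable, the
infimum of the cost of admissible mechanisms is $\min\{\Kz(B),\Ka(S^*)\}$. If $D>0$
and $S\in(c,B)$ satisfies $S>cv/D$, then for small $\eps$ the mechanism $\Mz$ with
reward $S$ is cheaper than every admissible mechanism in models \Ra\ and \Rm,
whatever its reward. In that case $\Mz$ approaches the infimum as $S\to B$ and
$\eps\to0$.
\end{theorem}

The statement in~\cite{FGM} omits the limit $S\to B$ and the hypothesis $D>0$. The
limit is needed because $\Kz$ is strictly decreasing. For the hypothesis, take
$n=c=1$, $v=4$, $f=7$ and $B=3$. Then $D=-4$, so every $S\in(1,3)$ exceeds $cv/D$.
But $\Kz(S)>7/3$ throughout this interval, whereas $\Ka(S)\to3/2$ as $S\to1$.

\subsection{The Role of Collusion}

Lemma~\ref{lem:player} uses the possibility that workers collude, and this cannot be
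avoided. Consider game $1{:}3$ in model \Rm, with three singleton groups and
\[
S=f=2,\qquad c=1,\qquad v=B=20,\qquad L=500 .
\]
Let $x_1\ge x_2\ge x_3$ be the cheating probabilities in an equilibrium. For worker
$1$ the mean of $r_H-r_C$ is $(1-x_2)(1-x_3)-x_2x_3=1-x_2-x_3$. By \eqref{eq:adv},
its expected gain from honesty is
\[
3p+(1-p)\bigl(1-2(x_2+x_3)\bigr).
\]
If $x_1>0$, this is at most $0$, so $p<1$ and $x_1\ge x_2\ge1/4$. The majority then
cheats with probability at least $1/16$. Verifying gains the master at least
$L/16-v-3S>0$, which forces $p=1$, a contradiction. So all workers are honest, and
then $p=0$. This profile is an equilibrium, since each worker gains $1$ from honesty.

The unique equilibrium thus gives the correct answer at cost $3S=6$, and each worker
has utility $1$. With one worker, $\min\{\Kz,\Ka\}=\min\{11,7\}=7$. Hence the
exclusion of game $1{:}n$ in~\cite[Section~3.4]{FGM} is valid for unknown groups, as
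the model there assumes, but not for each fixed partition. Likewise, the remark in
the introduction of~\cite{FGM} that one contractor remains best when all groups are
singletons does not extend to game $1{:}n$. It does hold among the other games, for
which our lower bounds use only singletons.

\section{Conclusions}\label{sec:conc}

In the model of~\cite{FGM} with costly verification, a mechanism is reliable exactly
when the master commits to its probability of verifying and a lone worker strictly
prefers honesty even if all others cheat. The single-worker theorems follow by
comparing two costs. The last example leaves a natural question: which mechanism is
best when the master knows an upper bound on the size of the groups?

\begin{thebibliography}{9}

\bibitem{FGM}
A.~Fern\'andez Anta, C.~Georgiou and M.~A. Mosteiro.
Algorithmic mechanisms for reliable Internet-based computing under collusion.
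arXiv:1307.1650, 2013.

\bibitem{NCA}
A.~Fern\'andez Anta, C.~Georgiou and M.~A. Mosteiro.
Designing mechanisms for reliable Internet-based computing.
In \emph{Proc.\ IEEE NCA}, pages 315--324, 2008.

\bibitem{PLOS}
A.~Fern\'andez Anta, C.~Georgiou, M.~A. Mosteiro and D.~Pareja.
Algorithmic mechanisms for reliable crowdsourcing computation under collusion.
\emph{PLoS ONE} 10(3):e0116520, 2015.

\bibitem{YLR}
M.~Yurkewych, B.~N. Levine and A.~L. Rosenberg.
On the cost-ineffectiveness of redundancy in commercial P2P computing.
In \emph{Proc.\ ACM CCS}, 2005.

\bibitem{BCE}
M.~Belenkiy, M.~Chase, C.~C. Erway, J.~Jannotti, A.~K\"up\c{c}\"u and A.~Lysyanskaya.
Incentivizing outsourced computation.
Technical Report CS-08-05, Brown University, 2008.

\bibitem{GWL}
X.~A. Gao, J.~R. Wright and K.~Leyton-Brown.
Incentivizing evaluation via limited access to ground truth: peer-prediction makes
things worse. arXiv:1606.07042, 2016.

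\bibitem{ASZ}
R.~Avenhaus, B.~von Stengel and S.~Zamir.
Inspection games. In R.~J. Aumann and S.~Hart, editors,
\emph{Handbook of Game Theory}, volume~3, chapter~51. North-Holland, 2002.

\end{thebibliography}
\end{document}
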